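\documentclass[11pt, reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Equilibrium Costs of Nonzero-sum Stochastic Games with Risk-sensitive Ergodic Cost Criterion and Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study $N$-person stochastic games with risk-sensitive ergodic costs in which risk-averse players see the state but receive only private signals about each other's actions. The state space is Polish, the action sets are compact, the signal sets are finite and the costs are bounded. The data are continuous in the actions, and the transition law satisfies a ratio bound across states. When the players can exchange costless messages before each new state is shown, we determine the set of Nash equilibrium cost vectors for every such monitoring structure. It is nonempty, compact and convex, and it is cut out by the growth rates of explicit dynamic programming operators in which a deviation is charged a R\'enyi divergence. No separability or identifiability condition is needed, and a mediator adds nothing. With a public lottery in place of messages, a weakly Pareto efficient equilibrium still exists, however poor the monitoring is.
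\end{abstract}

\noindent {\bf Key Words}: Nonzero-sum game, risk-sensitive ergodic cost criterion, private monitoring, folk theorem, R\'enyi divergence

\noindent {\bf Mathematics Subject Classification}: 91A15, 91A20, 91A50

\section{Introduction}

We consider nonzero-sum stochastic games on a general state space, with bounded costs and the risk-sensitive ergodic criterion, in which actions are not observed. We first attach to the game two families of dynamic programming operators, with growth rates $\Lambda(w)$ and $\rho_i(u)$. We show that the cost vector $z$ of any Nash equilibrium satisfies
\[
w\cdot z\ge \Lambda(w),\qquad z_i-u\cdot z\le\rho_i(u)
\]
for every probability vector $w$, every subprobability vector $u$ and every player $i$. We then prove the converse: if the players can exchange costless messages, every solution of these inequalities is an equilibrium cost, and solutions exist (Theorem \ref{main}). The hypotheses are a continuity condition and a ratio bound on the transition law. The private signals are finite in number, but may be arbitrarily noisy and correlated. If a public lottery replaces the messages, we obtain a weakly Pareto efficient equilibrium in general, and the same complete description for turn-based games monitored through the state (Theorem \ref{silent}).

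In applications such as routing or network security, agents see the state of the system and not what the others did to it. For expected costs and patient players, noise in the monitoring is often harmless, since a statistical test that errs with exponentially small probability is as good as an exact one. The exponential criterion removes this argument, because exponentially rare events can determine the cost. One therefore has to ask how informative the signals must be. In a prisoner's dilemma with independent private signals and messages, our theorem gives two sharp thresholds for the risk-adjusted gain from defecting (Proposition \ref{pd}). The folk theorem holds if and only if this gain is at most the Kullback--Leibler divergence between the two signal laws. The equilibrium set collapses to a line segment if and only if the gain exceeds the largest log-likelihood ratio.

Risk-sensitive ergodic control goes back to Howard and Matheson \cite{HM}; see \cite{BB} for a survey. Work on nonzero-sum games has concentrated on the existence of a stationary equilibrium, which is proved for countable state spaces in \cite{BG,WC}. Bose, Pal, Pradhan and Saha \cite{BPPS} consider a Polish state space and state such a result for two players with additive costs and transitions. We start from their model and keep their continuity and ratio assumptions, the latter of a type used in \cite{DS}. We use none of their results and make no claim about stationary strategies.

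For expected payoffs, equilibrium sets are much better understood. Dutta \cite{Du} proves a folk theorem for stochastic games with observed actions. Public monitoring is treated in \cite{FL,HSTV}, and private monitoring with messages in \cite{Co,KM}, under dimension or identifiability conditions. The closest results to ours are those of Lehrer \cite{Le} and Renault and Tomala \cite{RT}. They describe the undiscounted equilibrium payoffs of finite repeated games with general signals, using a correlation device or a mediator. There, what matters is which deviations are statistically indistinguishable. Kochov and Song \cite{KS} study repeated games with recursive utility. We know of no earlier description of the equilibrium set of a risk-sensitive ergodic game with imperfectly observed actions.

The necessity proof combines a deviation that simulates a false private history, as in \cite{Le,RT}, with H\"older's inequality. The resulting link between risk-sensitive costs and R\'enyi divergence is that of \cite{ACD}. For sufficiency, we review one player at a time by secret random tests, in the spirit of \cite{Ra,Rah}. The tests are steered by exponential weights \cite{FS}, a form of the half-space method of \cite{Bl,FL}. The new point is that the incentive problems of the players separate. Each player needs just one branch of play, possibly exponentially unlikely, on which she cannot bring her cost below $z_i$. This is why nobody has to identify a deviator. It is also a feature of the ergodic criterion: our equilibria use unbounded memory, and we do not claim that they are exact equilibria of finite-horizon or discounted games. Without messages, we do not determine the equilibrium set in general.

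Section 2 describes the model and the operators. Section 3 derives the growth rates and the necessary inequalities. Section 4 constructs the equilibria, and Section 5 treats the example.

\section{The Game Model}

The game has $N\ge2$ players and consists of the following objects.
\begin{itemize}
\item $X$ is a Polish state space. We fix a state $x^\circ\in X$.
\item $A_i$ is the compact metric action space of player $i$. We put $A=\prod_iA_i$ and $A_{-i}=\prod_{j\ne i}A_j$.
\item $S_i$ is the finite signal set of player $i$. We put $O=\prod_iS_i\times X$ and write its elements, the outcomes, as $o=(s,y)$.
\item $P(do|x,a)$ is a Borel stochastic kernel from $X\times A$ to $O$.
\item $c_i:X\times A\to[0,\bar c]$ is Borel, and continuous in $a$. We put $c=(c_1,\dots,c_N)$.
\end{itemize}
Stage $t=0,1,\dots$ proceeds as follows.
\begin{itemize}
\item[(i)] The state $x_t$ is shown to everybody.
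\item[(ii)] The players simultaneously choose $a_t\in A$, and player $i$ incurs $c_i(x_t,a_t)$.
\item[(iii)] The outcome $(s_t,x_{t+1})$ is drawn from $P(\cdot|x_t,a_t)$. Player $i$ is shown $s_{t,i}$ only.
\item[(iv)] Simultaneously, each player sends one public message and one private message to each other player.
\end{itemize}
Messages lie in $[0,1]$, so they can encode any finite list of actions, signals and numbers. They affect neither costs nor transitions. Costs are not observed, and any public signal can be made part of the state. We call this game $\Gamma$.

An \emph{extension} is a game in which (iv) is replaced by any fixed communication mechanism that sees only states, messages and its own random seed. Examples are $\Gamma$ itself, the game without communication, and games with a mediator. Another is the game $\Gamma_{\rm lot}$, in which there are no messages but an independent uniform number $\omega_t\in[0,1)$ is shown together with $x_t$.

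Each player has a private uniform random seed, from which she can extract countably many independent ones. A strategy $\pi_i$ gives her actions and messages as Borel functions of her seed and her past observations. This includes all behaviour strategies.

\medskip\noindent{\bf Ergodic cost criterion:} Put $C_i^n=\sum_{t<n}c_i(x_t,a_t)$ and $C^n=(C^n_1,\dots,C^n_N)$. For a profile $\pi$ and an initial state $x$, let
\[
J_i^\pi(x)=\limsup_{n\to\infty}\frac1n\ln E_x^\pi\big[e^{C_i^n}\big].
\]
Risk parameters $\theta_i>0$, which may differ between players, are absorbed into the $c_i$.

\medskip\noindent{\bf Nash equilibrium:} The profile $\pi$ is a Nash equilibrium at $x$ if $J_i^\pi(x)\le J_i^{\pi_i',\pi_{-i}}(x)$ for all $i$ and $\pi_i'$. It is a \emph{uniform equilibrium with cost} $z$ if there are $\delta_n\to0$ such that, for all $n,x,i$ and $\pi_i'$,
\[
\frac1n\ln E_x^\pi\big[e^{C_i^n}\big]\le z_i+\delta_n,\qquad
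\frac1n\ln E_x^{\pi_i',\pi_{-i}}\big[e^{C_i^n}\big]\ge z_i-\delta_n .
\]
Such a profile is a Nash equilibrium at every $x$, and $J^\pi(x)=z$.

\medskip
We now define the operators. Let $\mathbb B(X)$ be the space of bounded Borel functions on $X$, let $\|v\|_{sp}=\sup v-\inf v$, and let $\mathcal P(D)$ be the set of probability measures on $D$ with the weak topology. Put $U=\{u\in\mathbb R_+^N:\sum_ju_j\le1\}$ and $\Delta=\{w\in U:\sum_jw_j=1\}$. For $w\in\Delta$, the team operator is
\begin{equation}\label{T}
T_wv(x)=\min_{a\in A}\ \ln\int_O e^{w\cdot c(x,a)+v(y)}P(do|x,a).
\end{equation}

A one-stage deviation of player $i$ is a pair $d=(a_i',\phi)$, where $a_i'\in A_i$ is the action played and $\phi:S_i\to S_i$ is a rule for falsifying the signal. These pairs form a compact space $D_i$. For $b\in A_{-i}$, define a finite measure on $O$ by
\[
\int f(o)\,Q_i(do|x,d,b)=e^{c_i(x,a_i',b)}\int f(\phi(s_i),s_{-i},y)\,P(do|x,a_i',b).
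\]
For $\tau\in\mathcal P(D_i)$, let $Q_i(\cdot|x,\tau,b)$ be its average over $d$.

Given a finite measure $\nu$ and a probability measure $\mu$ on $O$, and $\gamma\in[0,1]$, put
\begin{equation}\label{norm}
\|\nu\|_{\gamma,\mu}=\sup_\eta\frac{\int\eta^\gamma\,d\nu}{\left(\int\eta\,d\mu\right)^\gamma},
\end{equation}
where $\eta$ runs over the positive Borel functions bounded away from $0$ and $\infty$. For $\gamma=0$ this is $\nu(O)$. For $\gamma>0$, put $p=1/(1-\gamma)\in(1,\infty]$. By $L^p$ duality, \eqref{norm} equals $\|d\nu/d\mu\|_{L^p(\mu)}$ if $\nu\ll\mu$, and $+\infty$ otherwise. For a probability measure $\nu$, its logarithm is thus $\gamma$ times the R\'enyi divergence of order $p$.

For $u\in U$ and $\gamma=\sum_ju_j$, the deviation operator of player $i$ is
\begin{equation}\label{R}
R_{i,u}v(x)=\ln\ \sup_{a_i\in A_i}\ \min_{\tau\in\mathcal P(D_i)}\ \sup_{b\in A_{-i}}\
e^{-u\cdot c(x,a_i,b)}\big\|e^{v(y)}Q_i(do|x,\tau,b)\big\|_{\gamma,\,P(\cdot|x,a_i,b)}.
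\end{equation}
Here $a_i$ is the action expected of player $i$, and $\tau$ is what she does instead. The case $u=0$ is the Shapley operator of the zero-sum game in which the others jointly punish her.

The following two assumptions are in force throughout. With two players and trivial signals, they are implied by Assumptions 2.1, 3.1 and 3.2 of \cite{BPPS}.

\begin{assumption}\label{A1}
For every $x\in X$ and every bounded Borel $f$ on $O$, the map $a\mapsto\int f\,dP(\cdot|x,a)$ is continuous.
\end{assumption}

\begin{assumption}\label{A2}
There is $\kappa<\infty$ such that $P(\cdot|x,a)\le\kappa P(\cdot|x',a)$ for all $x,x'\in X$ and $a\in A$.
\end{assumption}

We put $L=2\bar c+2\ln\kappa$. Note that Assumption \ref{A2} does not compare different actions.

\section{Growth rates of the optimality operators}

In this section we show that the iterates of \eqref{T} and \eqref{R} grow linearly, and that their growth rates constrain every equilibrium. We use the following selection theorem \cite{BP}. If $f(\zeta,k)$ is Borel, and lower semicontinuous in $k$ on a compact metric space, then $\min_kf(\zeta,k)$ is Borel and is attained by a Borel function of $\zeta$. Here $\zeta$ ranges over a standard Borel space. In particular $T_w^n0(x)$ is Borel in $(w,x)$, with minimizers Borel in $(w,x)$.

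Fix $i$ and $u$, and write $R=R_{i,u}$. Fix countable dense sets $A_j^0\subset A_j$ and a countable algebra generating the Borel sets of $O$. Let $\mathcal H$ be the countable set of simple functions on this algebra with positive rational values. For $\eta\in\mathcal H$ and $a=(a_i,b)$, put
\[
\eta_{x,a}=\frac{\eta}{\int\eta\,dP(\cdot|x,a)},\qquad
F_v(x,a,\eta,\tau)=e^{-u\cdot c(x,a)}\int\eta_{x,a}(o)^\gamma e^{v(y)}Q_i(do|x,\tau,b).
\]
A \emph{scheme} is a pair $\sigma=(a_i,\beta)$, where $a_i\in A_i^0$ and $\beta$ is a finitely supported distribution with rational weights on $A^0_{-i}\times\mathcal H$. Enumerate the schemes as $\sigma_1,\sigma_2,\dots$, and put
\[
R^\sigma v(x)=\ln\min_{d\in D_i}\sum_{(b,\eta)}\beta(b,\eta)F_v\big(x,(a_i,b),\eta,\delta_d\big),\qquad
R^{(M)}v=\max_{l\le M}R^{\sigma_l}v .
\]

\begin{lem}\label{dual}
The operator $R$ maps $\mathbb B(X)$ into itself, and $Rv=\sup_\sigma R^\sigma v$. The minimum in \eqref{R} is attained by a Borel function of $(x,a_i)$. For every $m$, $(R^{(M)})^m0\uparrow R^m0$ pointwise as $M\to\infty$.
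\end{lem}

\begin{proof}
Approximation in $L^1(\nu+\mu)$ shows that the supremum in \eqref{norm} may be restricted to $\mathcal H$. By Assumption \ref{A1}, $F_v$ is continuous in $(a,\tau)$. It is also affine in $\tau$ and Borel in $x$. So the supremum over $b$ in \eqref{R} equals
\[
\sup_{(b,\eta)\in A_{-i}^0\times\mathcal H}F_v\big(x,(a_i,b),\eta,\tau\big).
\]
This function is Borel, and lower semicontinuous in $(a_i,\tau)$. Its minimum over $\tau$ is therefore attained by a Borel function and is lower semicontinuous in $a_i$. Hence the outer supremum may be restricted to $A_i^0$, and $Rv$ is Borel. Taking $\eta=1$ gives $Rv\ge\inf v-\bar c$. Taking $d=(a_i,\mathrm{id})$ gives $Rv\le\sup v+\bar c$.

By compactness, $\min_\tau\sup_{(b,\eta)}F_v$ is the supremum, over finite sets of pairs $(b,\eta)$, of the corresponding $\min_\tau\max F_v$. For each finite set, the minimax theorem turns this into $\max_\beta\min_d\sum\beta F_v$. Rational weights are dense, so $Rv=\sup_\sigma R^\sigma v$.

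Finally, let $v_M\uparrow v$ pointwise, with all these functions in $\mathbb B(X)$. Monotone convergence and Dini's theorem on $D_i$ give $R^\sigma v_M\uparrow R^\sigma v$ for each $\sigma$. Hence $R^{(M)}v_M\uparrow Rv$, and the last claim follows by induction on $m$.
\end{proof}

\begin{prop}\label{rates}
Let $W$ be one of $T_w$, $R_{i,u}$ and $R^{(M)}$. Then $\|Wv\|_{sp}\le L$ for all $v\in\mathbb B(X)$, and there is a number $\lambda$ such that
\begin{equation}\label{growth}
|W^n0(x)-n\lambda|\le L\qquad\text{for all }n\ge1,\ x\in X .
\end{equation}
\end{prop}

\begin{proof}
Replace $x$ by $x'$ in $F_v$. Each of the two cost factors changes by a factor of at most $e^{\bar c}$. By Assumption \ref{A2}, the transition law and the normalization of $\eta$ each change by a factor of at most $\kappa$. So $\|R^\sigma v\|_{sp}\le L$, and this bound passes to suprema. The argument for $T_w$ is the same.

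The operator $W$ is monotone and commutes with the addition of constants. So $\sup W^n0$ is subadditive in $n$ and $\inf W^n0$ is superadditive. They differ by at most $L$. By Fekete's lemma they have a common rate $\lambda$, and $\inf W^n0\le n\lambda\le\sup W^n0$.
\end{proof}

We write $\Lambda(w)$ for the growth rate of $T_w$ and $\rho_i(u)$ for that of $R_{i,u}$. If $c$ and $P$ do not depend on $x$, these are just the constants $T_w0$ and $R_{i,u}0$. Let $\mathcal E$ be the set of $z\in\mathbb R^N$ such that
\begin{align}
w\cdot z&\ge\Lambda(w)&&\text{for all }w\in\Delta,\label{H}\\
z_i-u\cdot z&\le\rho_i(u)&&\text{for all }u\in U,\ i=1,\dots,N.\label{D}
\end{align}
This set is closed and convex. Taking $w$ to be a vertex and $u=0$ shows that $\mathcal E\subset[0,\bar c]^N$.

\begin{prop}\label{nec}
Let $\pi$ be a profile in any extension.
\begin{itemize}
\item[(i)] For all $w\in\Delta$, $x$ and $n$, $\ \sum_jw_j\ln E_x^\pi[e^{C_j^n}]\ge n\Lambda(w)-L$.
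\item[(ii)] For all $i$, $u\in U$ and $m\ge1$ there is a strategy $\pi_i'$ such that, for all $x$ and all multiples $n$ of $m$,
\[
\ln E_x^{\pi_i',\pi_{-i}}\big[e^{C_i^n}\big]\le\sum_ju_j\ln E_x^\pi\big[e^{C_j^n}\big]+n\rho_i(u)+\frac nmL .
\]
\end{itemize}
Consequently $J^\pi(x)$ satisfies \eqref{H}, and $J^\pi(x)\in\mathcal E$ if $\pi$ is a Nash equilibrium at $x$.
\end{prop}

\begin{proof}
Given all the seeds, the states, actions and messages are functions of the past outcomes. Backward induction gives $\ln E_x^\pi[e^{w\cdot C^n}]\ge T_w^n0(x)$. Now (i) follows from H\"older's inequality and \eqref{growth}.

For (ii), put $v_k=R_{i,u}^k0$, and let $\tau_k(x,a_i)$ be a Borel minimizer in \eqref{R} for $v=v_{k-1}$. Divide time into blocks of $m$ stages. The deviator keeps a \emph{virtual} record of her actions and signals, and runs $\pi_i$ on this record. Suppose that at stage $t$ there are $k$ stages left in the block, and that $\pi_i$ prescribes $a_{t,i}$. Using a separate seed, she draws $(a_i',\phi)$ from $\tau_k(x_t,a_{t,i})$. She plays $a_i'$, but records the action $a_{t,i}$ and the signal $\phi(s_{t,i})$. She sends the messages that $\pi_i$ prescribes for the virtual record.

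Consider the virtual play, in which her actions and signals are replaced by the recorded ones. It depends on the original seeds and the virtual outcomes exactly as a play of $\pi$ depends on the seeds and the outcomes. Given the past, the law of the next virtual outcome, weighted by the exponential of her true stage cost, is
\[
Q_t=Q_i\big(\cdot\,|x_t,\tau_k(x_t,a_{t,i}),a_{t,-i}\big).
\]
This measure depends only on the virtual past. By the choice of $\tau_k$, whatever $a_{t,-i}$ is,
\begin{equation}\label{step}
e^{-u\cdot c(x_t,a_t)}\big\|e^{v_{k-1}}Q_t\big\|_{\gamma,\,P(\cdot|x_t,a_t)}\le e^{v_k(x_t)} .
\end{equation}
Recall that $v_0=0$ and $v_m\le m\rho_i(u)+L$. If $\gamma=0$, iterating \eqref{step} proves (ii).

Let $\gamma>0$. Then \eqref{step} forces $Q_t\ll P(\cdot|x_t,a_t)$. Since $O$ is Polish, the density can be chosen jointly Borel in $(x_t,a_t,o)$. Let $\ell_t$ be its value at the outcome of stage $t$. By induction on $n$,
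\[
E_x^{\pi_i',\pi_{-i}}\big[e^{C_i^n}\big]=E_x^\pi\Big[\prod_{t<n}\ell_t\Big]=E_x^\pi\big[e^{u\cdot C^n}\Pi_n\big],
\qquad \Pi_n=\prod_{t<n}e^{-u\cdot c(x_t,a_t)}\ell_t .
\]
Inequality \eqref{step} says that, under $\pi$, the conditional $L^p$ norm of $\Pi_{t+1}e^{v_{k-1}(x_{t+1})}$ is at most $\Pi_te^{v_k(x_t)}$. Hence $\ln\|\Pi_n\|_{L^p}\le n\rho_i(u)+nL/m$. As $\sum_ju_j+1/p=1$, H\"older's inequality gives
\[
E_x^\pi\big[e^{u\cdot C^n}\Pi_n\big]\le\|\Pi_n\|_{L^p}\prod_j\big(E_x^\pi[e^{C_j^n}]\big)^{u_j},
\]
which proves (ii).

Since costs are bounded, the upper limit defining $J$ can be taken along multiples of $m$. For the last claim, divide by $n$, let $n\to\infty$, and then let $m\to\infty$.
\end{proof}

\begin{lem}\label{nonempty}
The set $\mathcal E$ is nonempty.
\end{lem}

\begin{proof}
Put $V_j^0=0$. Given $V^{k-1}$, consider at each $x$ the one-shot game with costs
\[
\int e^{c_j(x,a)+V_j^{k-1}(y)}P(do|x,a).
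\]
They are continuous in $a$, so a mixed equilibrium exists \cite{Gl}. We can choose it Borel in $x$, by applying the selection theorem to the sum of the players' gains from deviating. Let $e^{V_j^k(x)}$ be the equilibrium costs.

By backward induction, these choices define a Markov profile for $n$ stages under which $\ln E_x[e^{C_j^n}]=V^n_j(x)$, and no player can lower her own value. Proposition \ref{nec} with $m=n$ gives
\[
w\cdot V^n(x^\circ)\ge n\Lambda(w)-L,\qquad V_i^n(x^\circ)-u\cdot V^n(x^\circ)\le n\rho_i(u)+L .
\]
So every limit point of the bounded sequence $V^n(x^\circ)/n$ lies in $\mathcal E$.
\end{proof}

\section{Characterization of Nash equilibrium costs}

We now fix $z\in\mathcal E$ and construct an equilibrium with cost $z$. For a specified set of consecutive stages, $Y_j$ denotes the sum of $c_j(x_t,a_t)-z_j$ over those stages. Each term lies in $[-\bar c,\bar c]$. We need a profile that keeps every $E[e^{Y_j}]$ from growing, and for each player a review that keeps her $E[e^{Y_i}]$ from decaying. Both rest on a standard bound for exponential weights \cite{FS}.

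\begin{lem}\label{hedge}
Let $Z^1,Z^2,\dots\in[-B,B]^q$ and $0<\alpha\le1/B$. Let $w^k$ be the probability vector with $w_j^k$ proportional to $\exp(\alpha\sum_{l<k}Z_j^l)$. Then for every $K$,
\[
\max_j\sum_{k\le K}Z_j^k\le\sum_{k\le K}w^k\cdot Z^k+\frac{\ln q}{\alpha}+\alpha B^2K .
\]
\end{lem}

\begin{proof}
Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\ln\sum_jw_j^ke^{\alpha Z_j^k}\le\alpha\,w^k\cdot Z^k+\alpha^2B^2$. The sum of the left-hand sides over $k\le K$ telescopes to $\ln\big(q^{-1}\sum_j\exp(\alpha\sum_{k\le K}Z_j^k)\big)$.
\end{proof}

\begin{lem}\label{safe}
For every $\varepsilon>0$ there are a constant $b_\varepsilon\ge0$ and a pure profile, depending only on the history of states, such that $E_x[e^{Y_j}]\le e^{\varepsilon n+b_\varepsilon}$ for all $x$, $j$ and $n$. Here $Y_j$ refers to the first $n$ stages.
\end{lem}

\begin{proof}
Use blocks of $m$ stages. Let $Z^k$ be the vector $Y$ for block $k$, computed from the states and the prescribed actions. Let $w^k$ be given by Lemma \ref{hedge} with $B=m(\bar c+1)$. In block $k$, the players use the minimizers that define $T_{w^k}^m0$. By \eqref{growth} and \eqref{H}, the conditional expectation of $e^{w^k\cdot Z^k}$ given the past is at most $e^L$. Lemma \ref{hedge} therefore gives, over $K$ blocks,
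\[
E_x[e^{Y_j}]\le\exp\big(\alpha^{-1}\ln N+K(L+\alpha B^2)\big).
\]
Choose $m$, and then $\alpha$, so that $L+\alpha B^2\le\varepsilon m$. An incomplete block contributes a factor of at most $e^{m\bar c}$.
\end{proof}

We call this the \emph{safe profile}. It can be started at any stage.

Next we describe how randomness is shared. In every message round, each player $j$ draws two fresh uniform numbers. She announces the first publicly. She sends the second to everybody except player $j-1$, with indices taken modulo $N$. The \emph{lottery} $\omega_t$ is the sum modulo $1$ of the numbers announced at stage $t-1$; this is a jointly controlled lottery \cite{AM}. The \emph{key} $\chi_t^i$ is the second number drawn by player $i+1$ at stage $t-1$. A message that lacks the prescribed form is read as some fixed message of that form.

Suppose at most one player deviates. Let $\mathcal F_t$ be generated by her seed and by all states, actions, signals and messages up to the disclosure of $x_t$, except the fresh numbers drawn by conforming players at stage $t-1$. Then $\omega_t$ is uniform and independent of $\mathcal F_t$. If the players other than $i$ conform, then $\chi_t^i$ is uniform and jointly independent of $\mathcal F_t$, $\omega_t$ and everything that player $i$ knows when she acts at stage $t$. We write $E_t$ for conditional expectation given $\mathcal F_t$ and $\omega_t$.

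An \emph{$\varepsilon$-trial for player $i$} is a prescription of play for some number $n$ of stages, together with a number $\xi\in[0,1]$. This number is computed from the public record of those stages, including the state reached at the end. We require that, when the trial is started at any stage $t\ge1$,
\begin{align}
E_t[\xi e^{Y_j}]&\le1&&\text{for all $j$, if everybody conforms},\label{T1}\\
E_t[\xi e^{Y_i}]&\ge e^{-\varepsilon n}&&\text{whatever player $i$ does, if the others conform}.\label{T2}
\end{align}
The next lemma is the main step.

\begin{lem}\label{trial}
In $\Gamma$ there is an $\varepsilon$-trial for every player $i$ and every $\varepsilon>0$.
\end{lem}

\begin{proof}
Fix an integer $m\ge(2L+4)/\varepsilon$.

\emph{Step 1: a block for each $u\in U$.} By Lemma \ref{dual} and \eqref{growth}, there is $M$ such that the functions $v_k=(R^{(M)})^k0$ satisfy $v_m(x^\circ)\ge m\rho_i(u)-L-1$. Since $\|v_m\|_{sp}\le L$,
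\begin{equation}\label{vm}
v_m(x)\ge m\rho_i(u)-2L-1\qquad\text{for all }x .
\end{equation}
The \emph{$u$-block} has $m$ stages. At a stage $r$ with $k$ stages left, let $\sigma=(a_i,\beta)$ be the first of $\sigma_1,\dots,\sigma_M$ with $R^\sigma v_{k-1}(x_r)=v_k(x_r)$. Player $i$ is to play $a_i$. The others use the key $\chi_r^i$ to draw a common pair $(b,\eta)$ from $\beta$, and they play $b$. In the message round everybody announces her signal, and player $i+1$ announces $(b,\eta)$.

Write $\hat a_r=(a_i,b)$ for the prescribed action profile and $\hat s_r$ for the announced signals. Define the public quantities
\[
\eta_r=\eta_{x_r,\hat a_r}(\hat s_r,x_{r+1}),\qquad
Z_j=\sum_r\big[\ln\eta_r-c_j(x_r,\hat a_r)+z_j\big],
\]
where $r$ runs over the block. Only finitely many $\eta$ are used, so $|Z_j|\le B(u)$ for some constant $B(u)\ge1$.

Let the block start at stage $t$. If everybody conforms, then $Y_j+Z_j=\sum_r\ln\eta_r$, and each $\eta_r$ has conditional mean one. Thus
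\begin{equation}\label{B1}
E_t\big[e^{Y_j+Z_j}\big]=1\qquad\text{for all }j .
\end{equation}

Now let player $i$ behave arbitrarily. Her announcement is simultaneous with those of the others and precedes the disclosure of $x_{r+1}$. So, given her seed and her information when she acts at stage $r$, her action and her announcement are described by some $d\in D_i$. This $d$ is independent of the draw $(b,\eta)$. By the definition of $R^\sigma$,
\[
E_r\big[e^{c_i(x_r,a_r)-u\cdot c(x_r,\hat a_r)}\,\eta_r^\gamma\,e^{v_{k-1}(x_{r+1})}\big]\ge e^{R^\sigma v_{k-1}(x_r)}=e^{v_k(x_r)} .
\]
Iterating this, and using \eqref{vm} and \eqref{D}, we get
\[
E_t\big[e^{Y_i+u\cdot Z}\big]\ge e^{v_m(x_t)-m(z_i-u\cdot z)}\ge e^{-2L-1}.
\]
Hence the same block satisfies
\begin{equation}\label{B2}
E_t\big[e^{Y_i+u'\cdot Z}\big]\ge e^{-2L-2}\qquad\text{whenever }\|u'-u\|_1<1/B(u).
\end{equation}

\emph{Step 2: steering.} Finitely many of the balls in \eqref{B2} cover the compact set $U$. Let $B$ be the largest of the corresponding constants $B(u)$. The trial consists of $K\ge B^2\ln(N+1)$ blocks, so $n=Km$. Let $Z^k$ be the vector $Z$ of block $k$.

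Apply Lemma \ref{hedge}, with $\alpha=B^{-2}$, to the vectors $(0,-Z^k)\in\mathbb R^{N+1}$. Let $u^k\in U$ consist of the last $N$ weights. It is publicly known at the start of block $k$. In that block the players use the $u$-block of the first ball in the cover that contains $u^k$. At the end, put
\[
\xi=\exp\min\Big\{0,\ \sum_kZ_1^k,\ \dots,\ \sum_kZ_N^k\Big\}.
\]
Since $\xi\le\exp\sum_kZ_j^k$, iterating \eqref{B1} gives \eqref{T1}. By Lemma \ref{hedge}, on every play,
\[
\ln\xi\ge\sum_ku^k\cdot Z^k-2K .
\]
Iterating \eqref{B2} then gives $E_t[\xi e^{Y_i}]\ge e^{-K(2L+4)}\ge e^{-\varepsilon n}$, which is \eqref{T2}.
\end{proof}

\begin{lem}\label{assemble}
Suppose that in $\Gamma$, or in $\Gamma_{\rm lot}$, there is an $\varepsilon$-trial for every player and every $\varepsilon>0$. Then that game has a uniform equilibrium with cost $z$, built from the trials, the safe profiles and the lotteries.
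\end{lem}

\begin{proof}
In $\Gamma_{\rm lot}$, let $\mathcal F_t$ be generated by the deviator's seed and the whole play up to $x_t$, excluding $\omega_t$.

Fix $\varepsilon$ and $i$, and let $n$ be the length of the trial. \emph{Plan $i$} runs this trial repeatedly. A trial is \emph{passed} if the lottery of the following stage is less than $\xi$. After the first trial that is not passed, the players switch to the safe profile.

Let the plan start at stage $t$. Let $Y_j(T)$ refer to its first $T$ stages, and let $G_k$ be the event that the first $k$ trials are passed. Iterating \eqref{T1} and \eqref{T2} gives
\[
E_t\big[e^{Y_j(kn)};G_k\big]\le1,\qquad E_t\big[e^{Y_i(kn)};G_k\big]\ge e^{-\varepsilon kn}.
\]
The first bound holds if everybody conforms, and the second under any deviation of player $i$.

Put $K=\lfloor T/n\rfloor$. The events $G_k\setminus G_{k+1}$ for $k<K$, together with $G_K$, form a partition. On $G_k\setminus G_{k+1}$, the failed trial contributes a factor of at most $e^{n\bar c}$, and Lemma \ref{safe} applies afterwards. On $G_K$, fewer than $n$ stages remain after the $K$th trial. So, in the same two situations,
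\[
E_t\big[e^{Y_j(T)}\big]\le(T+1)e^{n\bar c+\varepsilon T+b_\varepsilon},\qquad
E_t\big[e^{Y_i(T)}\big]\ge e^{-n\bar c-\varepsilon T}.
\]

An \emph{$\varepsilon$-period} starting at stage $t$ uses $\omega_t$ to choose one of the $N$ plans uniformly, and then follows it. Whatever player $i$ does, plan $i$ is chosen with probability $1/N$. Hence there is a constant $K(\varepsilon)$ such that, for all $T$, $i$ and $j$,
\begin{equation}\label{period}
E\big[e^{Y_j(T)}\,\big|\,\mathcal F_t\big]\le e^{2\varepsilon T+K(\varepsilon)},\qquad
E\big[e^{Y_i(T)}\,\big|\,\mathcal F_t\big]\ge e^{-2\varepsilon T-K(\varepsilon)} .
\end{equation}
Again the first bound holds under conformity, and the second under any deviation of player $i$.

Choose an increasing sequence $K_l\ge K(1/l)$ and positive integers $T_l\ge lK_{l+1}$. The equilibrium prescribes fixed actions at stage $0$. Then, for $l=1,2,\dots$, it prescribes the first $T_l$ stages of a $(1/l)$-period. For a given horizon, let $T_l'$ be the number of its stages that fall in period $l$. Multiplying the bounds \eqref{period} gives the two inequalities defining a uniform equilibrium, with a total error in the exponent of at most
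\[
\bar c+K_1+3\sum_lT_l'/l .
\]
This error is independent of the initial state and of the deviation. Divided by the horizon, it tends to zero.
\end{proof}

\begin{thm}\label{main}
Suppose Assumptions \ref{A1} and \ref{A2} hold. For every initial state $x$, the set of cost vectors $J^\pi(x)$ of Nash equilibria of $\Gamma$ at $x$ is the set $\mathcal E$ defined by \eqref{H} and \eqref{D}. This set is nonempty, compact and convex. Each of its points is the cost of a uniform equilibrium of $\Gamma$, and no extension has an equilibrium cost outside it.
\end{thm}

\begin{proof}
Proposition \ref{nec} shows that all equilibrium costs lie in $\mathcal E$. Lemmas \ref{trial} and \ref{assemble} show that every point of $\mathcal E$ is attained. The set is nonempty by Lemma \ref{nonempty}.
\end{proof}

\begin{rem}
The timing of the messages is used to prevent a false report of $s_{t,i}$ from depending on $x_{t+1}$. It is immaterial if $X$, or every $S_i$, is a singleton. For $N=2$ the construction needs only public messages.
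\end{rem}

We finish with two results that need no messages.

\begin{thm}\label{silent}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] The game $\Gamma_{\rm lot}$ has a uniform equilibrium that ignores the signals and whose cost $z$ is weakly Pareto efficient. That is, no profile of any extension has $J_j(x)<z_j$ for all $j$, at any $x$.
\item[(ii)] Suppose that every $S_i$ is a singleton, and that the rates $\rho_i(u)$ do not change when $\sup_b$ is moved in front of $\min_\tau$ in \eqref{R}. Then the set of Nash equilibrium costs of $\Gamma_{\rm lot}$ at every initial state is $\mathcal E$. The condition on the rates holds if at each state the costs and transitions depend on the action of only one player.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $z^*\in\mathcal E$ be a limit point of $V^n(x^\circ)/n$, as in Lemma \ref{nonempty}. Put
\[
r=\inf_{w\in\Delta}\big(w\cdot z^*-\Lambda(w)\big)\ge0,\qquad z=z^*-r(1,\dots,1).
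\]
Then $z$ satisfies \eqref{H}. It also satisfies \eqref{D}, since $\sum_ju_j\le1$. By the choice of $r$, no vector strictly below $z$ in every coordinate satisfies \eqref{H}. So $z$ is weakly efficient by Proposition \ref{nec}.

Given $\varepsilon$, choose $n\ge2L/\varepsilon$ with $|V_j^n(x^\circ)-nz_j^*|\le\varepsilon n$ for all $j$. Let the players follow the $n$-stage Markov equilibrium of Lemma \ref{nonempty}, except that in its first stage they act as if the state were $x^\circ$. By Assumption \ref{A2}, the expected exponential of player $j$'s cost over these stages is at most $e^{V_j^n(x^\circ)+L}$. Under any deviation of hers it is at least $e^{V_j^n(x^\circ)-L}$. With the constant $\xi=e^{-n(r+\varepsilon)-L}$, this is a $3\varepsilon$-trial for every player. Now apply Lemma \ref{assemble}.

(ii) Lemma \ref{dual} and Proposition \ref{rates} hold for the modified operator, with the same proofs, if we keep only the schemes in which $\beta$ charges a single $b$. Use these schemes in Lemma \ref{trial}. The profile $\hat a_r$ is then determined by the public record. Instead of drawing $\eta$, put
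\[
\eta_r=\sum_\eta\beta(b,\eta)\,\eta_{x_r,\hat a_r}(x_{r+1}).
\]
Under conformity this still has conditional mean one, so \eqref{B1} holds. Since $t\mapsto t^\gamma$ is concave, \eqref{B2} also holds. No keys or announcements are now needed, and Lemma \ref{assemble} applies in $\Gamma_{\rm lot}$. The reverse inclusion is Proposition \ref{nec}.

Finally, if only one player's action matters at $x$, the expression in \eqref{R} is independent of either $b$ or $\tau$. The interchange then leaves the operator unchanged.
\end{proof}

\section{An example}

Let $N=2$, let $X$ be a singleton, and let $A_i=\{0,1\}$, where $1$ means cooperation. For $0<g<h$, put
\[
c_1(a)=ga_1+h(1-a_2),\qquad c_2(a)=ga_2+h(1-a_1).
\]
Thus $g$ is the gain from defecting multiplied by the risk parameter. Given the actions, the signals $s_1$ and $s_2$ are independent with laws $\mu_{a_2}$ and $\mu_{a_1}$. Here $\mu_0$ and $\mu_1$ are strictly positive distributions on a finite set. Put
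\[
I_1=\sum_s\mu_0(s)\ln\frac{\mu_0(s)}{\mu_1(s)},\qquad I_\infty=\max_s\ln\frac{\mu_0(s)}{\mu_1(s)} .
\]
Let $\mathcal V$ be the quadrilateral with vertices $(g,g)$, $(h,g^2/h)$, $(h,h)$ and $(g^2/h,h)$. This is the classical set of feasible and individually rational costs. For expected costs and patient players, the folk theorem in this game needs no lower bound on the accuracy of informative signals \cite{Ma}.

\begin{prop}\label{pd}
In this game $\mathcal E\subset\mathcal V$. Moreover:
\begin{itemize}
\item[(i)] $\mathcal E=\mathcal V$ if and only if $g\le I_1$.
\item[(ii)] If $g\le I_\infty$, then $\mathcal E$ has nonempty interior.
\item[(iii)] If $g>I_\infty$, then $\mathcal E$ is the segment from $(g,g)$ to $(h,h)$.
\end{itemize}
\end{prop}

\begin{proof}
We first compute $\rho_1(u)$. Falsifying $s_1$ does not help. Indeed, restricting \eqref{norm} to functions of $s_2$ gives a lower bound that does not depend on $\phi$, and $\phi=\mathrm{id}$ attains it. The action $b$ then enters \eqref{R} only through the factor $e^{(1-u_1)h(1-b)-u_2gb}$, which is largest at $b=0$. If $a_1=0$, not deviating is optimal. If $a_1=1$, let $t$ be the probability of defecting, and put
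\[
\ell=e^{-g}\mu_0/\mu_1,\qquad f_t=1-t+t\ell,\qquad \psi(p)=\min_{0\le t\le1}\ln\|f_t\|_{L^p(\mu_1)} .
\]
With $1/p=1-u_1-u_2$, we obtain
\[
\rho_1(u)=(1-u_1)h+\max\{-u_2h,\ (1-u_1)g+\psi(p)\}.
\]
Since $\psi(1)=-g$, we have $\rho_1(0)=h$. Also $\Lambda(w)=\min_aw\cdot c(a)$. So \eqref{H}, together with \eqref{D} at $u=0$, describes $\mathcal V$. In terms of $\delta_j=h-z_j$, condition \eqref{D} for player $1$ reads
\begin{equation}\label{ex}
u_2(\delta_2-\delta_1)-\frac{\delta_1}{p}\le\Big[u_2(h+g)+\frac gp+\psi(p)\Big]^+,
\qquad 1\le p\le\infty,\quad 0\le u_2\le1-\frac1p .
\end{equation}
The condition for player $2$ is symmetric.

(i) Let $g\le I_1$. Fix $t>0$ and put $m(p)=\int f_t^p\,d\mu_1$. This function is convex on $[0,\infty)$, and $m(1)\ge e^{-g}$. By concavity of the logarithm, $\int\ln f_t\,d\mu_0\ge t(I_1-g)\ge0$. So for $p\ge1$, Jensen's inequality gives
\[
m(p)=(1-t)m(p-1)+te^{-g}\int f_t^{p-1}d\mu_0\ge(1-t)m(p-1)+te^{-g}.
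\]
Suppose $m(p)<e^{-g}$ for some $p>1$, and let $p'$ minimize $m$ on $[1,p]$. By convexity, $p'$ also minimizes $m$ on $[0,p]$. Then $m(p'-1)\ge m(p')$, and the last display gives $m(p')\ge e^{-g}$, a contradiction. Since $f_0=1$, it follows that $\psi(p)\ge-g/p$ for all finite $p$, and for $p=\infty$ by passing to the limit. So \eqref{ex} holds on all of $\mathcal V$.

Now let $g>I_1$. The function $p\mapsto\ln\int\ell^p\,d\mu_1$ equals $-g$ at $p=1$ and has derivative $I_1-g<0$ there. So $g/p+\psi(p)<0$ for some $p>1$. For this $p$ and small $u_2>0$, the right side of \eqref{ex} vanishes. This excludes the vertex $(h,g^2/h)$.

(ii) There is a signal $s$ with $\ell(s)\ge1$. So $\psi(p)\ge-k/p$, where $k=-\ln\mu_1(s)$. Let $z\in\mathcal V$. If $u_2h\ge k/p$, then \eqref{ex} holds when $\delta_2-\delta_1\le g$. If $u_2h<k/p$, its left side is nonpositive when $k(\delta_2-\delta_1)\le h\delta_1$. These two conditions and their symmetric versions hold near any point $(\zeta,\zeta)$ with $g<\zeta<h$.

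(iii) Here $\psi(\infty)<0$. Taking $p=\infty$ and small $u_2>0$ in \eqref{ex} gives $\delta_2\le\delta_1$, and by symmetry $\delta_1=\delta_2$. Conversely, the left side of \eqref{ex} is nonpositive on the diagonal of $\mathcal V$.
\end{proof}

If the two signals are public, we may take them as the state, and the computation is unchanged. Since $b=0$ is optimal for every $\tau$, Theorem \ref{silent}(ii) applies. Proposition \ref{pd} then describes the equilibrium costs with a public lottery and no messages.

\end{document}
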